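\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newcommand\DD{\mathsf{D}}
\newcommand\HH{\mathsf{H}}
\newcommand\II{\mathsf{I}}
\newcommand\Ex{\mathbb{E}}
\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\ep{\varepsilon}
\newcommand\PM{\operatorname{Prob}}

\numberwithin{equation}{section}
\newtheoremstyle{st}{9pt}{9pt}{\itshape}{0pt}{\bfseries}{}{ }
  {\thmnumber{(#2)}\thmname{ #1}}
\newtheoremstyle{df}{9pt}{9pt}{\normalfont}{0pt}{\bfseries}{}{ }
  {\thmnumber{(#2)}\thmname{ #1}}
\theoremstyle{st}
\newtheorem{thm}[equation]{Theorem.}
\newtheorem{lem}[equation]{Lemma.}
\newtheorem{cor}[equation]{Corollary.}
\theoremstyle{df}
\newtheorem{dfn}[equation]{Definition.}
\newtheorem{exa}[equation]{Example.}
\newtheorem{app}[equation]{Application.}

\begin{document}

\title[Entropy rates on groups and their boundaries]
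{Comparing entropy rates on groups and on their Poisson and Furstenberg boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a non-degenerate random walk with finite entropy on a countable group. We study perturbations which have sublinear Kullback-Leibler divergence and keep the entropy rate of the trajectories; the initial distribution may depend on the time horizon. The rates at which the entropy of the position can then grow fill an interval $[h_*,h]$, where $h$ is the Avez entropy. We prove that $h_*$ is the least entropy of a stationary measure on the Furstenberg boundary, and that $-h_*$ is the slope at $p=1$ of the logarithm of the $\ell^p$-spectral radius. For $C^*$-simple groups, the entropies of those stationary measures make up the whole interval.

The last statement rests on a realisation theorem that needs no entropy assumption: the Poisson boundary of every non-degenerate random walk on a countable $C^*$-simple group has a metrizable, minimal and strongly proximal model. Together with results of Erschler and Kaimanovich, this shows that a countable group admits such models for all its non-degenerate random walks if and only if its quotient by the hyper-FC-centre is $C^*$-simple.
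\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

{\sc Hirschler and Woess}~\cite{HW}, building on {\sc B\"ocherer and Amjad}~\cite{BA}, compare a stochastic process with a perturbed copy. The two are given by measures $\Q$ and $\Prob$ on the boundary of a rooted tree. If the local entropies of $\Q$ are constant and a uniform summability condition holds, then $\DD(\Prob_n\|\Q_n)=o(n)$ forces the entropy rates to agree.

This applies to the \emph{trajectories} of a random walk $(Z_n)$ with step distribution $\mu$ on a countable group $G$. Their entropy rate is $\HH(\mu)$, whatever the group may be. The rate that depends on the group is that of the \emph{position} $Z_n$, namely the Avez entropy $h=\lim \HH(\mu^n)/n$. We ask what becomes of the comparison theorem for this rate. As in \cite{HW}, where the estimates hold uniformly over trees, we allow any initial distribution of finite entropy, and we measure the gain $\HH(Z_n)-\HH(Z_0)$.

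The answer involves both notions of boundary introduced by {\sc Furstenberg}~\cite{Fu}. The Poisson boundary is a measure space attached to $\mu$. A topological boundary is a minimal, strongly proximal compact $G$-space, and the largest one is the Furstenberg boundary $\partial_FG$. Our results, all for non-degenerate $\mu$, are the following.

\smallskip

(1) Let $\HH(\mu)<\infty$. The entropy rates of the negligible perturbations (Definition \ref{def:negl}) form an interval $[h_*,h]$. Its lower end obeys the variational principle
\begin{equation}\label{eq:main}
h_*=\min\bigl\{h(\lambda):\lambda \text{ stationary on }\partial_FG\bigr\}
=-\frac{d}{dp}\log\rho_p(\mu)\Big|_{p=1+}\,,
\end{equation}
where $h(\lambda)$ is the Furstenberg entropy and $\rho_p(\mu)$ is the spectral radius on $\ell^p(G)$. Passing to a quotient $G/N$ preserves $h_*$ exactly when $N$ is amenable.

(2) If in addition $G$ is $C^*$-simple, then the entropy rates of the negligible perturbations are \emph{precisely} the entropies of the stationary measures on $\partial_FG$.

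(3) If $G$ is $C^*$-simple, then the Poisson boundary can be realised on a metrizable topological boundary. No moment or entropy condition is needed. A general countable group has this property for all non-degenerate $\mu$ if and only if its quotient by the hyper-FC-centre is $C^*$-simple.

\smallskip

After fixing notation in \S\ref{sec:setting}, we define $h_*$ in \S\ref{sec:production} as a minimal rate of entropy production. There we also construct a decoder which extracts that much information about the steps from the position, without knowing the starting point. Statements (1) and (2) are in \S\ref{sec:compare}, along with classes of groups where $h_*=h$ and a simple random walk on a $C^*$-simple group where $h_*<h$. Statement (3), which supplies the upper end of the interval in (2), is the subject of \S\ref{sec:models}. The theorems are proved in the Appendix.

\smallskip

The last term of \eqref{eq:main} is the \emph{convolution entropy} of {\sc Anderson-Sackaney, de Laat, Samei and Wiersma}~\cite{ALSW}. They show that it is at most $h$, with equality for groups with rapid decay under a moment condition. Formula \eqref{eq:main} identifies it on every countable group. {\sc Golubeva, Pan and Tamuz}~\cite{GPT} study the related asymptotic R\'enyi entropies. The idea of minimising entropy over measures on the group and passing to limit actions appears in {\sc Sayag and Shalom}~\cite{SS}.

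Concerning (3), the classical identifications of Poisson boundaries, see {\sc Kaimanovich}~\cite{Ka}, often give a compact model with a unique stationary measure. The support of that measure is then a topological boundary, see {\sc Hartman and Kalantar}~\cite{HK}, and all amenable stationary actions have entropy $h$, see {\sc Nevo and Sageev}~\cite{NS}. We shall see that no uniquely stationary model exists when $h_*<h$, so that (3) cannot be reached along that route. Another link between $C^*$-simplicity and Poisson boundaries, through stabilisers, is due to {\sc Alpeev}~\cite{Al}. For amenable groups, the equivalence in (3) reduces to the description of the Choquet-Deny groups by {\sc Frisch, Hartman, Tamuz and Vahidi Ferdowsi}~\cite{FHTV}. We do not reprove that theorem: the ``only if'' in (3) is deduced from its refinement by {\sc Erschler and Kaimanovich}~\cite{EK}, and our contribution is the construction of the models. That construction borrows two ideas, writing prescribed patterns on towers, as in {\sc Weiss}~\cite{We}, and finding proximal subshifts by Baire category, as in {\sc Frisch, Tamuz and Vahidi Ferdowsi}~\cite{FTV}.

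\section{Setting, notation, and known facts}\label{sec:setting}

\noindent\textbf{A. Random walks and their perturbations}

\smallskip

Throughout, $G$ is a countable group with identity $e$, and $\mu\in\PM(G)$ is \emph{non-degenerate}: its support generates $G$ as a semigroup. Logarithms have base $2$, and $\HH$, $\II$, $\DD$ denote entropy, mutual information and divergence. \emph{Except in \S\ref{sec:models} and its proofs, we assume $\HH(\mu)<\infty$.} We write $\mu^n$ for the convolution powers and $h=h(G,\mu)=\lim\HH(\mu^n)/n$.

For $1<p<\infty$ put $p'=p/(p-1)$. Let $\|\kappa\|_{p\to p}$ be the norm of $f\mapsto\kappa*f$ on $\ell^p(G)$, and let
$$
\rho_p(\mu)=\lim_{n}\|\mu^n\|_{p\to p}^{1/n}=\inf_n\|\mu^n\|_{p\to p}^{1/n}\,.
$$

Consider the rooted tree whose first generation records an initial state $Z_0\in G$ and whose next $n$ generations record steps $X_1,\dots,X_n$. The position after $k$ steps is $Z_k=X_k\cdots X_1Z_0$. Let $\Prob_n$ be a distribution on the leaves with $\HH(Z_0)<\infty$. Its reference measure $\Q_n$ gives $Z_0$ the same law, and makes the steps $\mu$-distributed, independent of each other and of $Z_0$.

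\begin{dfn}\label{def:negl}
A sequence $(\Prob_n)$ is a \emph{negligible perturbation} of the random walk if, with entropies taken under $\Prob_n\,$,
$$
\text{(i)}\quad \frac{\DD(\Prob_n\|\Q_n)}{n}\to0\,,\qquad\qquad
\text{(ii)}\quad \frac{\HH(X_1,\dots,X_n\mid Z_0)}{n}\to\HH(\mu)\,.
$$
Its \emph{entropy rate} is $\lim\bigl(\HH(Z_n)-\HH(Z_0)\bigr)/n$, if the limit exists. The set of all these rates is $\mathcal R(\mu)$.
\end{dfn}

The law of $Z_0$ may depend on $n$. Condition (ii) says that the conclusion of \cite{HW} holds for the trajectories. When $\mu$ has finite support, it follows from (i); see Step 2 in the Appendix.

\medskip

\noindent\textbf{B. Stationary measures and the Poisson boundary}

\smallskip

A \emph{compact $G$-space} is a non-empty compact Hausdorff space $K$ on which $G$ acts by homeomorphisms. The Radon probability measures form the weak$^*$ compact set $\PM(K)$. A measure $\lambda\in\PM(K)$ is \emph{stationary} if $\mu*\lambda=\lambda$. Its \emph{(Furstenberg) entropy} is
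$$
h(\lambda)=\sum_g\mu(g)\,\DD(g\lambda\|\lambda)\,.
$$
If $W\sim\mu^n$ and $\zeta\sim\lambda$ are independent, the chain rule gives
\begin{equation}\label{eq:info}
n\,h(\lambda)=\sum_g\mu^n(g)\,\DD(g\lambda\|\lambda)=\II(W;W\zeta)\le\HH(\mu^n)\,.
\end{equation}
Thus $h(\lambda)\le h$. Stationary measures exist, and they lift along equivariant continuous surjections, by the Markov-Kakutani theorem. Such maps do not increase entropy.

We use two facts about the Poisson boundary $(B,\nu)$; see \cite{Fu}, \cite{KV}.
\begin{itemize}
\item[(P1)] For every compact metrizable $G$-space $K$ there is an equivariant measurable map $B\to\PM(K)$, defined almost everywhere.
\item[(P2)] The measure $\nu$ is stationary, and $h(\nu)=h$ if $\HH(\mu)<\infty$.
\end{itemize}

\medskip

\noindent\textbf{C. Topological boundaries}

\smallskip

A compact $G$-space $K$ is a \emph{$G$-boundary} if it is minimal and strongly proximal. Equivalently, the orbit closure of each element of $\PM(K)$ contains all point masses. The group is \emph{$C^*$-simple} if its reduced $C^*$-algebra is simple; this includes the trivial group. We need the following.
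\begin{itemize}
\item[(B1)] There is a $G$-boundary $\partial_FG$ whose continuous equivariant images are precisely the $G$-boundaries \cite{Fu}.
\item[(B2)] A non-empty compact convex subset of a locally convex space, on which $G$ acts by affine homeomorphisms, contains a $G$-boundary \cite[Thm.~III.2.3]{Gl}.
\item[(B3)] The kernel of the action on $\partial_FG$ is the largest amenable normal subgroup \cite{Fm}.
\item[(B4)] $G$ is $C^*$-simple $\iff$ it acts freely on $\partial_FG$ $\iff$ it acts topologically freely on some $G$-boundary \cite{KK}, \cite{BKKO}. By minimality, the last condition holds as soon as one point has trivial stabiliser.
\end{itemize}

Finally, we use the \emph{minimax theorem} of {\sc Fan}~\cite{Fan} in this form. If $C$ is compact and convex, $Y$ is convex, and $J:C\times Y\to\mathbb R$ is continuous and concave in the first variable and affine in the second, then $\max_C\inf_YJ=\inf_Y\max_CJ$.

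\section{Entropy production and decoding}\label{sec:production}

\noindent\textbf{A. Minimal entropy production}

\smallskip

For $\kappa\in\PM(G)$ with finite entropy, put
$$
a(\kappa)=\inf\bigl\{\HH(\kappa*f)-\HH(f):f\in\PM(G),\ \HH(f)<\infty\bigr\}\,.
$$
The difference equals $\II(W;WY)$ for independent $W\sim\kappa$ and $Y\sim f$. Hence $0\le a(\kappa)\le\HH(\kappa)$. The function $a$ is concave, as an infimum of concave functions, and $a(\kappa*\kappa')\ge a(\kappa)+a(\kappa')$. We may therefore define
\begin{equation}\label{eq:hstar}
h_*=h_*(G,\mu)=\lim_n\frac{a(\mu^n)}{n}=\sup_n\frac{a(\mu^n)}{n}\in[0,h]\,.
\end{equation}

\begin{lem}\label{lem:lower}
Let $(W,Y)$ have law $P$ on $G\times G$, and let the law $f$ of $Y$ have finite entropy. Then for every $\kappa\in\PM(G)$ and $1<p<\infty$,
$$
\HH(WY)-\HH(Y)\ge-p'\log\|\kappa\|_{p\to p}-p'\,\DD(P\|\kappa\otimes f)\,.
$$
\end{lem}

\begin{proof}
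Let $k$ be the law of $WY$. We may assume that $\HH(k)$ and the divergence $D$ are finite. By Jensen's inequality,
$$
\begin{aligned}
-D-\frac{\HH(k)-\HH(f)}{p'}
&=\Ex\log\left(\frac{\kappa(W)f(Y)}{P(W,Y)}\Bigl(\frac{k(WY)}{f(Y)}\Bigr)^{1/p'}\right)\\
&\le\log\sum_{g,y}\kappa(g)\,f(y)^{1/p}\,k(gy)^{1/p'}.
\end{aligned}
$$
The last sum is $\langle\kappa*f^{1/p},k^{1/p'}\rangle\le\|\kappa\|_{p\to p}\,$.
\end{proof}

\medskip

\noindent\textbf{B. One decoder for all starting points}

\smallskip

Let $g\mapsto[g]$ be a finite partition of $G$ into classes of positive $\kappa$-measure, and let $0<t<1$. Denote by $\Sigma$ the compact convex set of probability vectors $s$ on the classes with $s(c)\ge t\,\kappa(c)$ for each class $c$. We score the guess $s$ against the true value $g$ by
$$
L(g,s)=\log\frac{s([g])}{\kappa([g])}\,.
$$
This function is bounded, it is continuous and concave in $s$, and
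\begin{equation}\label{eq:one}
\sum_g\kappa(g)\,2^{L(g,s)}=1\qquad\text{for all }s\in\Sigma\,.
\end{equation}

\begin{lem}\label{lem:decoder}
Let $\HH(\kappa)<\infty$ and $\ep>0$. For a suitable partition and a suitable $t$, there is $\theta:G\to\Sigma$ such that
\begin{equation}\label{eq:decoder}
\sum_g\kappa(g)\,L\bigl(g,\theta(gx)\bigr)\ge a(\kappa)-\ep\qquad\text{for every }x\in G\,.
\end{equation}
\end{lem}

\begin{proof}
Let $W\sim\kappa$. Choose the partition with $\HH(W\mid[W])\le\ep/2$, and $t$ with $\log(1-t)=-\ep/2$. For $\theta\in\Sigma^G$ and finitely supported $f\in\PM(G)$, put
$$
J(\theta,f)=\Ex\,L\bigl(W,\theta(WY)\bigr),
$$
where $Y\sim f$ is independent of $W$. Given $f$, define
$$
\theta(y)(c)=(1-t)\Pr\bigl([W]=c\mid WY=y\bigr)+t\,\kappa(c)
$$
on the support of $WY$, and arbitrarily in $\Sigma$ elsewhere. Then
$$
J(\theta,f)\ge\II([W];WY)-\ep/2\ge\II(W;WY)-\ep\ge a(\kappa)-\ep\,.
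$$
The function $J$ is continuous and concave on the compact set $\Sigma^G$, and affine in $f$. By the minimax theorem, a single $\theta$ achieves this bound for all $f$, including the point masses.
\end{proof}

\section{The comparison theorem -- consequences and an example}\label{sec:compare}

Let $\mathcal E(\mu)$ be the set of entropies of the stationary measures on $\partial_FG$.

\begin{thm}\label{thm:compare}
Let $\mu$ be a non-degenerate probability measure with finite entropy on a countable group $G$.
\begin{itemize}
\item[(a)] For every negligible perturbation, the limit points of $\bigl(\HH(Z_n)-\HH(Z_0)\bigr)/n$ lie in $[h_*,h]$. Moreover, $\mathcal R(\mu)=[h_*,h]$.
\item[(b)] $h_*=\lim_{p\downarrow1}\bigl(-p'\log\rho_p(\mu)\bigr)$.
\item[(c)] Every compact $G$-space carries a stationary measure with entropy at most $h_*\,$. The set $\mathcal E(\mu)$ is a subinterval of $[h_*,h]$ which contains $h_*\,$.
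\item[(d)] If $G$ is $C^*$-simple, then $\mathcal E(\mu)=\mathcal R(\mu)$.
\end{itemize}
\end{thm}

We postpone the proof to the Appendix and turn to what the theorem yields.

\medskip

\noindent\textbf{A. Stable entropy rates}

\smallskip

Parts (a)--(c) tell us exactly when the conclusion of \cite{HW} carries over from trajectories to positions, uniformly in the initial distribution.

\begin{cor}\label{cor:stable}
For $\mu$ as in Theorem \ref{thm:compare}, the following are equivalent.
\begin{itemize}
\item[(i)] Every negligible perturbation has entropy rate $h$.
\item[(ii)] $-p'\log\rho_p(\mu)\to h$ as $p\downarrow1$.
\item[(iii)] On some compact $G$-space, all stationary measures have entropy $h$.
\end{itemize}
If they fail, then every compact model of the Poisson boundary carries a second stationary measure.
\end{cor}

\begin{app}\label{app:stable}
Condition (iii) can be checked without rapid decay.

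\smallskip\noindent
\textbf{(a)} Let $G$ be a discrete, Zariski dense subgroup of $SL_d(\mathbb R)$, for example $SL_3(\Z)$, and let $\mu$ be finitely supported. The flag manifold has a unique stationary measure, and with it is the Poisson boundary; see \cite[\S10]{Ka} and the references there. Hence $h_*=h$.

\smallskip\noindent
\textbf{(b)} Let $G$ be acylindrically hyperbolic, and assume only $\HH(\mu)<\infty$. Take a non-elementary acylindrical action on a separable geodesic hyperbolic space, and let $K$ be the horofunction compactification of that space. By {\sc Maher and Tiozzo}~\cite[\S4]{MT}, every stationary measure on $K$ maps equivariantly to the hitting measure on the Gromov boundary. By {\sc Chawla, Forghani, Frisch and Tiozzo}~\cite{CFFT}, the latter is the Poisson boundary. Again $h_*=h$.\qed
\end{app}

\medskip

\noindent\textbf{B. Fixed starting point and random perturbations}

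\smallskip

Theorem \ref{thm:compare}(a) covers the case where $Z_0=e$ and the $\Prob_n$ are the marginals of one measure on the ends of the infinite tree. In that case $[h_*,h]$ is a bound, and we do not claim that all its values occur.

Part (b) also gives a large deviation estimate for the unperturbed walk started at $e$. By Markov's inequality,
$$
\Q_n\bigl[\mu^n(Z_n)\ge2^{-tn}\bigr]\le2^{(p-1)tn}\sum_x\mu^n(x)^p\le2^{(p-1)tn}\,\|\mu^n\|_{p\to p}^p\,.
$$
If $t<h_*$ and $p$ is close to $1$, this decays exponentially. In Application \ref{app:stable}(b), it does so for every $t<h$, with no moment assumption.

Next, suppose that each step follows a wrong law $\mu'$ with probability $\delta$, so that the step distribution is $\mu_\delta=(1-\delta)\mu+\delta\mu'$. Since $a$ is concave and non-negative, $a(\mu_\delta^n)\ge(1-\delta)^na(\mu^n)$. By \eqref{eq:hstar},
$$
\liminf_{\delta\to0}\ \inf_{\mu'}\ h(G,\mu_\delta)\ge h_*(G,\mu)\,,
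$$
where $\mu'$ runs through all laws with finite entropy. No bound on $\DD(\mu'\|\mu)$ is required.

\medskip

\noindent\textbf{C. Quotients}

\smallskip

The Avez entropy can drop when an amenable normal subgroup is factored out \cite{KV}. In contrast, $h_*$ behaves like the spectral radius in the theorem of {\sc Kesten}~\cite{Ke}, and $\mu$ need not be symmetric.

\begin{cor}\label{cor:kesten}
Let $\mu$ be as in Theorem \ref{thm:compare}, let $N$ be a normal subgroup, and let $\bar\mu$ be the image of $\mu$ in $G/N$. Then $h_*(G/N,\bar\mu)\le h_*(G,\mu)$, with equality if and only if $N$ is amenable. In particular, $h_*=0$ if and only if $G$ is amenable.
\end{cor}

\begin{proof}
By (B1), $\partial_F(G/N)$ is a factor of $\partial_FG$. Let $\lambda$ be stationary on $\partial_FG$ with least entropy, and let $\bar\lambda$ be its image. Then
$$
h_*(G/N,\bar\mu)\le h(\bar\lambda)\le h(\lambda)=h_*(G,\mu)\,.
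$$
If $N$ is amenable, then by (B3), $\partial_FG$ is in turn a factor of $\partial_F(G/N)$, and the reverse inequality follows in the same way.

Conversely, assume equality. We have $\DD(g\bar\lambda\|\bar\lambda)\le\DD(g\lambda\|\lambda)$ for every $g$. By \eqref{eq:info} and non-degeneracy, all of these are equalities. Hence $g\lambda=\lambda$ for $g\in N$. The $N$-invariant measures thus form a non-empty, closed, $G$-invariant set, which must contain all point masses. So $N$ acts trivially on $\partial_FG$, and it is amenable by (B3).
\end{proof}

Amenable normal subgroups are not the only cause of instability.

\begin{exa}\label{ex:wreath}
Let $G=\mathbb F_2\wr\Z^3$, with lamps in the free group $\mathbb F_2\,$. The space $(\partial\mathbb F_2)^{\Z^3}$ is a topologically free $G$-boundary, so $G$ is $C^*$-simple. Simple random walk has $\mu=\frac25\alpha+\frac35\beta$, where $\alpha$ is uniform on the four generators of the lamp at the origin and $\beta$ is uniform on the six unit translations. We show that
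$$
h_*=\tfrac15\log3<h\,.
$$
Recall that $\alpha$ has Avez entropy $h_0=\frac12\log3$, that $\HH(\alpha^m)\ge mh_0\,$, and that $\HH(\alpha)=2>h_0\,$.

Start at $e$, and let $\Theta$ be the sequence of steps with each lamp step replaced by a blank. Given $\Theta$, the lamps of $Z_n$ are independent with laws $\alpha^{n_s}$, where $n_s$ counts the lamp steps performed at the site $s$. By transience of the walk on $\Z^3$, the expected number of sites with $n_s=1$ is at least $cn$ for some $c>0$. Therefore $h\ge\frac25h_0+c\,(2-h_0)>\frac15\log3$.

Now let $\Prob_n$ be the law of the walk conditioned to keep its $\Z^3$-component in the cube of radius $n^{1/4}$ up to time $n$. That event has probability $2^{-O(\sqrt n)}$, so $(\Prob_n)$ is negligible. It depends only on $\Theta$. The $\Z^3$-component of $Z_n$ and the numbers $n_s$ jointly take $2^{o(n)}$ values, and only $O(n^{3/4})$ sites are involved. Hence, under $\Prob_n\,$,
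$$
\HH(Z_n)=\Ex\sum_s\HH(\alpha^{n_s})+o(n)=h_0\,\Ex\sum_sn_s+o(n)=\tfrac25h_0\,n+o(n)\,.
$$
Theorem \ref{thm:compare}(a) gives $h_*\le\frac15\log3$.

For the reverse inequality, orient the $4$-regular tree towards an end. Its adjacency operator splits into a predecessor part and a successor part, with $\ell^p$-norms $3^{1/p}$ and $3^{1/p'}$. So $\rho_p(\mu)\le\frac35+\frac1{10}\bigl(3^{1/p}+3^{1/p'}\bigr)$, and Theorem \ref{thm:compare}(b) gives $h_*\ge\frac15\log3$.\qed
\end{exa}

\section{Poisson boundaries as topological boundaries}\label{sec:models}

In this section, entropies may be infinite. A \emph{non-singular $G$-space} is a standard probability space $(X,\nu)$ with a Borel action of $G$ that preserves null sets. We call it \emph{weakly amenable} if it has the property stated for $B$ in (P1). All actions that are amenable in the sense of Zimmer are of this kind. A \emph{boundary model} of $(X,\nu)$ is a metrizable $G$-boundary $K$ together with an equivariant Borel injection $\Phi$ from an invariant conull subset of $X$ into $K$. Then $(X,\nu)$ is isomorphic with $(K,\Phi_*\nu)$.

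\begin{thm}\label{thm:model}
Let $G$ be a countably infinite $C^*$-simple group. Then every weakly amenable non-singular $G$-space has a boundary model. In particular, this holds for the Poisson boundary of every non-degenerate probability measure on $G$.
\end{thm}

Thus the Poisson boundary in Example \ref{ex:wreath} has a boundary model, although it has no uniquely stationary compact model. Taking $X=G/A$, we also see that every amenable subgroup $A$ of a countable $C^*$-simple group is the exact stabiliser of a point in a metrizable $G$-boundary.

The \emph{hyper-FC-centre} of $G$ is the smallest normal subgroup $N$ such that all non-trivial conjugacy classes of $G/N$ are infinite.

\begin{thm}\label{thm:class}
Let $G$ be a countable group with hyper-FC-centre $N$. The Poisson boundaries of all non-degenerate probability measures on $G$ have boundary models if and only if $G/N$ is $C^*$-simple.
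\end{thm}

In the proof of Theorem \ref{thm:model}, $C^*$-simplicity enters only through the next lemma. It provides towers of small measure whose bases can be reached, with high probability, from almost every point.

\begin{lem}\label{lem:tower}
Let $G$ and $(X,\nu)$ be as in Theorem \ref{thm:model}. Let $F\subset G$ be finite, $m\in\N$ and $0<\eta<1$. There are Borel sets $E_1,\dots,E_m$ of positive measure and finitely supported $\sigma_1,\dots,\sigma_m\in\PM(G)$ such that
\begin{itemize}
\item[(i)] the sets $fE_i$ $(f\in F,\ i\le m)$ are pairwise disjoint, with total measure less than $\eta$;
\item[(ii)] $\sigma_i\{g:gx\notin E_i\}<\eta$ for almost every $x$ and all $i$.
\end{itemize}
\end{lem}

\begin{proof}
By (B4), $G$ acts freely on $\partial_FG$. By compactness, for each $g\ne e$ finitely many continuous functions suffice to separate every $z$ from $gz$. All these functions and their translates define a metrizable factor $M$, which is a free $G$-boundary. Being infinite and minimal, $M$ has no isolated points, so it is uncountable.

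After discarding an invariant null set, we have an equivariant map $x\mapsto\beta_x\in\PM(M)$. Put $\bar\beta=\int\beta_x\,d\nu(x)$. Choose $z_1,\dots,z_m$ in distinct orbits which contain no atom of $\bar\beta$. They have open neighbourhoods $U_i$ such that the sets $fU_i$ are pairwise disjoint, with total $\bar\beta$-measure less than $\eta/2$. Define
$$
E_i=\{x:\beta_x(U_i)>1/2\}\,,\qquad\text{so that}\qquad fE_i=\{x:\beta_x(fU_i)>1/2\}\,.
$$
These sets are disjoint, and Markov's inequality completes (i).

Take a continuous $u$ with $0\le u\le\mathbf 1_{U_i}$ and $u(z_i)=1$. As $M$ is a $G$-boundary, $\inf_g\int(1-u)\,d(g\beta)=0$ for every $\beta\in\PM(M)$. The minimax theorem yields a finitely supported $\sigma_i$ with
$$
\sum_g\sigma_i(g)\int(1-u)\,d(g\beta)<\eta/2\qquad\text{for all }\beta\in\PM(M)\,.
$$
For $\beta=\beta_x\,$, the integral is at least $1/2$ whenever $gx\notin E_i\,$. This proves (ii). By (ii), finitely many translates of $E_i$ cover $X$, whence $\nu(E_i)>0$.
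\end{proof}

\section{Appendix}\label{sec:appendix}

We begin with the theorems of \S\ref{sec:models}, since Theorem \ref{thm:compare}(d) depends on the first of them.

\begin{proof}[\rm\textbf{Proof of Theorem \ref{thm:model}}]
Let $C=[0,1]^{\N}$ and $\Omega=C^G$, with the affine action $(\gamma w)(g)=w(g\gamma)$. Fix weights $c_{k,g}>0$ with sum $1$, and give $\Omega$ the metric
$$
d(w,w')=\sum_{k\in\N,\,g\in G}c_{k,g}\,\bigl|w(g)_k-w'(g)_k\bigr|\le1\,.
$$
It is a convex function of $(w,w')$. A Borel map $\varphi:X\to C$ defines an equivariant map $\Phi:X\to\Omega$ by $\Phi(x)(g)=\varphi(gx)$.

Let $\mathcal P$ be the set of pairs $(\varphi,K)$, where $\varphi$ is taken modulo null sets and $K\subset\Omega$ is a compact, \emph{convex}, invariant set with $\Phi(x)\in K$ almost surely. It contains the pairs $(\varphi,\Omega)$. We use convergence in measure for $\varphi$ and the Hausdorff metric for $K$. If $\varphi_n\to\varphi$ in measure, then along a subsequence $\Phi_n\to\Phi$ almost surely, by non-singularity. So $\mathcal P$ is closed in a product of complete metric spaces, and Baire's theorem applies. We show that a generic pair is a boundary model.

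\smallskip\noindent
\emph{Step 1: injectivity.} Fix a Borel injection $\iota:X\to[0,1]$. Let $\mathcal I_\ep$ consist of the pairs for which $\int|u\circ\varphi-\iota|\,d\nu<\ep$ for some continuous $u:C\to[0,1]$. This set is open.

It is also dense. Given $(\varphi,K)$, replace the $k$-th coordinate of $\varphi$ by $\iota$, and replace $K$ by the set of all points which agree with a point of $K$ outside the coordinates $(k,g)$, $g\in G$. The new pair lies in $\mathcal I_\ep$ and tends to $(\varphi,K)$ as $k\to\infty$.

For a pair in $\bigcap_n\mathcal I_{1/n}\,$, the function $\iota$ is almost surely a Borel function of $\varphi$. Hence $\Phi$ is injective on a conull set, which we may take to be invariant.

\smallskip\noindent
\emph{Step 2: an open condition.} Let $\mathcal O_\ep$ consist of the pairs such that for each $q\in K$ there is a finitely supported $\sigma\in\PM(G)$ with
\begin{equation}\label{eq:contract}
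\max_{w\in K}\ \sum_g\sigma(g)\,d(gw,q)<\ep\,.
\end{equation}
By compactness, finitely many $\sigma$ then serve all $q\in K$. For a fixed finite family of measures $\sigma$, the quantity $\max_{q\in K}\min_\sigma\max_{w\in K}\sum_g\sigma(g)\,d(gw,q)$ is continuous in $K$. So $\mathcal O_\ep$ is open.

If a pair lies in $\bigcap_n\mathcal O_{1/n}\,$, then $K$ is a $G$-boundary. Indeed, let $\beta\in\PM(K)$, $q\in K$ and $\ep>0$. Integrating \eqref{eq:contract} against $\beta$, we find $g$ with $\int d(w,q)\,d(g\beta)(w)<\ep$.

\smallskip\noindent
\emph{Step 3: $\mathcal O_\ep$ is dense.} Let $(\varphi,K)\in\mathcal P$ and $0<\eta<\min\{1,\ep/5\}$. Choose
\begin{itemize}
\item an $\eta$-dense subset $\{q_1,\dots,q_m\}$ of $K$;
\item a finite symmetric set $S\ni e$ with $\sum_{k}\sum_{g\notin S}c_{k,g}<\eta$;
\item an integer $R\ge1/\eta$.
\end{itemize}
Let $F=S^{R+2}$, and let $|f|$ be the word length with respect to $S$. For $f\in F$ put
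$$
\chi(f)=\min\Bigl\{1,\ \max\Bigl\{0,\frac{R+1-|f|}{R}\Bigr\}\Bigr\}\,.
$$
Then $\chi=1$ on $S$ and $\chi=0$ outside $S^R$. Moreover, $|\chi(sf)-\chi(f)|\le\eta$ for $s\in S$ and $f\in S^{R+1}$. Take $E_i$ and $\sigma_i$ from Lemma \ref{lem:tower}, and define
$$
\varphi'(fy)=\bigl(1-\chi(f)\bigr)\,\varphi(fy)+\chi(f)\,q_i(f)\qquad(f\in F,\ y\in E_i)\,,
$$
and $\varphi'=\varphi$ elsewhere. By Lemma \ref{lem:tower}(i), this is well defined and $\nu[\varphi'\ne\varphi]<\eta$. Let $K'$ be the closed convex hull of the support of $\Phi'_*\nu$. It is invariant by non-singularity, so $(\varphi',K')\in\mathcal P$.

We claim that $K'$ is within Hausdorff distance $2\eta$ of $K$. Let $\Phi(x)\in K$. Suppose first that $x=fy$ with $f\in S^{R+1}$ and $y\in E_i\,$. For $s\in S$ we have $sf\in F$, and therefore
$$
\Phi'(x)(s)=\bigl(1-\chi(sf)\bigr)\,\Phi(x)(s)+\chi(sf)\,(fq_i)(s)\,.
$$
Hence $\Phi'(x)$ is within $2\eta$ of the point $\bigl(1-\chi(f)\bigr)\Phi(x)+\chi(f)\,fq_i\,$. That point lies in $K$, because $K$ is convex and invariant. If $x$ is not of this form, then $Sx$ meets none of the sets $S^RE_i\,$. In that case $\Phi'(x)$ and $\Phi(x)$ agree on $S$, and their distance is less than $\eta$. The closed $2\eta$-neighbourhood of $K$ is convex, so it contains $K'$.

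In the other direction, $\Phi'(y)$ agrees with $q_i$ on $S$ when $y\in E_i\,$. Thus
\begin{equation}\label{eq:base}
d\bigl(\Phi'(y),q_i\bigr)<\eta\qquad(y\in E_i)\,.
\end{equation}
As $\nu(E_i)>0$, each $q_i$ is within $\eta$ of $K'$, and each point of $K$ is within $2\eta$ of $K'$. This proves the claim.

By \eqref{eq:base}, Lemma \ref{lem:tower}(ii) and equivariance,
$$
\sum_g\sigma_i(g)\,d(gw,q_i)\le2\eta
$$
holds for $w=\Phi'(x)$ and almost all $x$. The left hand side is continuous and convex in $w$, so the inequality holds on all of $K'$. Every $q\in K'$ is within $3\eta$ of some $q_i\,$. Since $5\eta<\ep$, we get $(\varphi',K')\in\mathcal O_\ep\,$. As $\eta$ was arbitrarily small, $\mathcal O_\ep$ is dense.

\smallskip

By Baire's theorem, some pair lies in all the sets $\mathcal I_{1/n}$ and $\mathcal O_{1/n}\,$, and it is a boundary model. Poisson boundaries are covered by (P1).
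\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem \ref{thm:class}}]
We use two results from \cite[Prop.~5.11 and Thm.~5.16]{EK}. First, $N$ acts trivially on the Poisson boundary of each non-degenerate $\mu$. That boundary is therefore the Poisson boundary of the image of $\mu$ in $G/N$. Second, a non-trivial countable group whose non-trivial conjugacy classes are all infinite carries a non-degenerate measure whose Poisson boundary is essentially free.

If $G/N$ is trivial, all these Poisson boundaries are points and both assertions hold. Otherwise $G/N$ is infinite. If it is $C^*$-simple, Theorem \ref{thm:model} provides the models, because a $G/N$-boundary is a $G$-boundary.

For the converse, choose a non-degenerate $\bar\mu$ on $G/N$ with essentially free Poisson boundary. Lift it to a measure $\mu$ whose support is the full preimage of the support of $\bar\mu$. Then $\mu$ is non-degenerate. Let $K$ be a boundary model of its Poisson boundary. By minimality, the harmonic measure has full support in $K$, so $N$ acts trivially on all of $K$. Thus $K$ is a $G/N$-boundary in which almost every point has trivial stabiliser. By (B4), $G/N$ is $C^*$-simple.
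\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem \ref{thm:compare}}]
For each $n$, fix $f_n\in\PM(G)$ with finite entropy and
\begin{equation}\label{eq:fn}
\HH(\mu^n*f_n)-\HH(f_n)\le a(\mu^n)+1\,.
\end{equation}

\smallskip\noindent
\emph{Step 1: proof of (b).} Lemma \ref{lem:lower}, applied to independent $W\sim\mu^n$ and $Y$, gives $a(\mu^n)\ge-p'\log\|\mu^n\|_{p\to p}\,$. So $h_*\ge-p'\log\rho_p(\mu)$ for every $p$.

For the converse, fix $n$ and $\ep$, and take $\theta$ from Lemma \ref{lem:decoder} for $\kappa=\mu^n$. Let $u,v\ge0$ be unit vectors in $\ell^p(G)$ and $\ell^{p'}(G)$. In the sum $\langle\kappa*u,v\rangle=\sum_{g,x}\kappa(g)\,u(x)\,v(gx)$, divide $u(x)$ and multiply $v(gx)$ by $2^{L(g,\theta(gx))/p'}$. H\"older's inequality bounds the sum by
$$
\Bigl(\sum_xu(x)^p\sum_g\kappa(g)\,2^{-(p-1)L(g,\theta(gx))}\Bigr)^{1/p}
\Bigl(\sum_yv(y)^{p'}\sum_g\kappa(g)\,2^{L(g,\theta(y))}\Bigr)^{1/p'}.
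$$
The second factor is $1$ by \eqref{eq:one}. In the first, expand the exponential. Since $L$ is bounded, \eqref{eq:decoder} yields
$$
\|\kappa\|_{p\to p}^p\le1-(p-1)\bigl(a(\kappa)-\ep\bigr)\ln2+O\bigl((p-1)^2\bigr)\qquad(p\downarrow1)\,.
$$
Now $p'/p=1/(p-1)$ and $\rho_p(\mu)^n\le\|\kappa\|_{p\to p}\,$. Therefore
$$
\liminf_{p\downarrow1}\bigl(-p'\log\rho_p(\mu)\bigr)\ge\frac{a(\mu^n)-\ep}{n}\,,
$$
and we let $n\to\infty$.

\smallskip\noindent
\emph{Step 2: proof of (a).} Let $(\Prob_n)$ be negligible, and write $D_n=\DD(\Prob_n\|\Q_n)$ and $W=X_n\cdots X_1\,$. Divergence does not increase under maps, so Lemma \ref{lem:lower} gives
$$
\HH(Z_n)-\HH(Z_0)\ge-p'\log\|\mu^n\|_{p\to p}-p'D_n\,.
$$
Divide by $n$, let $n\to\infty$ and then $p\downarrow1$. By (b), all limit points are at least $h_*\,$.

For the upper bound, note that $\HH(Z_n)-\HH(Z_0)\le\HH(W)$ and
\begin{equation}\label{eq:cross}
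\Ex\sum_{i=1}^n\log\frac1{\mu(X_i)}=\HH(X_1,\dots,X_n\mid Z_0)+D_n\,.
\end{equation}
The right hand side of \eqref{eq:cross} is $n\HH(\mu)+o(n)$. Fix $k$, and cut the steps into $m=\lfloor n/k\rfloor$ blocks of length $k$ and a remainder. Let $\pi_n$ be the average of the laws of the blocks. Divergence is convex, and superadditive with respect to a product measure, so $m\,\DD(\pi_n\|\mu^{\otimes k})\le D_n\,$. Hence $\pi_n\to\mu^{\otimes k}$. (For $k=1$ and finite support, this and \eqref{eq:cross} show that (i) implies (ii) in Definition \ref{def:negl}.)

On the support of $\mu^{\otimes k}$, the function
$$
r(g_1,\dots,g_k)=\log\frac{\mu^k(g_k\cdots g_1)}{\mu(g_1)\cdots\mu(g_k)}
$$
is non-negative, with $\mu^{\otimes k}$-mean $k\HH(\mu)-\HH(\mu^k)$. Bound the entropy of each block product by its cross entropy with respect to $\mu^k$, and that of each remaining step by its cross entropy with respect to $\mu$. This gives
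$$
\HH(W)\le n\HH(\mu)+o(n)-m\int r\,d\pi_n\,.
$$
By Fatou's lemma, $\limsup\HH(W)/n\le\HH(\mu^k)/k$, which tends to $h$ as $k\to\infty$.

Finally, let $0\le t\le1$, and start the unperturbed walk from $tf_n+(1-t)\delta_e\,$. The entropy of a mixture of two laws exceeds the weighted mean of their entropies by an amount between $0$ and $1$. By \eqref{eq:fn}, the entropy rate is $th_*+(1-t)h$.

\smallskip\noindent
\emph{Step 3: stationary measures with small entropy.} Let $K$ be a compact $G$-space and $z\in K$. Put $\bar f_n=\frac1n\sum_{k=0}^{n-1}\mu^k*f_n\,$. For any $f$ with finite entropy,
$$
\HH(\mu*f)-\HH(f)=\sum_g\mu(g)\,\DD(gf\|\mu*f)\,.
$$
Sum this over $f=\mu^k*f_n\,$, $k<n$. Joint convexity of divergence and \eqref{eq:fn} give
$$
\sum_g\mu(g)\,\DD(g\bar f_n\|\mu*\bar f_n)\le\frac{a(\mu^n)+1}{n}\,.
$$
The same bound holds for the image $\lambda_n$ of $\bar f_n$ under $x\mapsto xz$. Since $\|\mu*\lambda_n-\lambda_n\|\le2/n$, any weak$^*$ cluster point $\lambda$ of $(\lambda_n)$ is stationary. Divergence is non-negative and jointly weak$^*$ lower semicontinuous, so $h(\lambda)\le h_*\,$.

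\smallskip\noindent
\emph{Step 4: boundaries made of decoders.} Apply Lemma \ref{lem:decoder} with $\kappa=\mu^n$ and $\ep=1$. Let $C_n$ be the set of all $\theta\in\Sigma^G$ which satisfy \eqref{eq:decoder}. It is non-empty and compact, and it is convex because $L$ is concave. As \eqref{eq:decoder} is required for every $x$, the set $C_n$ is invariant under the affine action $(\gamma\theta)(y)=\theta(y\gamma)$. By (B2), it contains a $G$-boundary $K_n\,$.

Let $\lambda$ be stationary on $K_n\,$, and let $W\sim\mu^n$ and $\zeta\sim\lambda$ be independent. Put $\Lambda(g,\theta)=L\bigl(g,\theta(e)\bigr)$. By \eqref{eq:one}, $2^\Lambda$ has mean $1$ under the product of the laws of $W$ and $W\zeta$. Jensen's inequality therefore gives $\II(W;W\zeta)\ge\Ex\,\Lambda(W,W\zeta)$. Using \eqref{eq:info}, and \eqref{eq:decoder} with $x=e$, we get
$$
n\,h(\lambda)\ge\Ex\,L\bigl(W,\zeta(W)\bigr)\ge a(\mu^n)-1\,.
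$$
Each $K_n$ is a factor of $\partial_FG$. So every stationary measure on $\partial_FG$ has entropy at least $h_*\,$. With Step 3, this shows $\min\mathcal E(\mu)=h_*\,$.

\smallskip\noindent
\emph{Step 5: proof of (c) and (d).} Let $\lambda$ be a mixture of two stationary measures, and let $V$ record which of them is used to draw $\zeta$. For an independent $W\sim\mu^n$, the quantities $\II(W;W\zeta)$ and $\II(W;W\zeta\mid V)$ differ by at most $1$. Dividing by $n$ and using \eqref{eq:info}, we see that $h(\lambda)$ is affine in $\lambda$. Hence $\mathcal E(\mu)$ is an interval. It is bounded above by $h$, and (c) follows.

Let $G$ be $C^*$-simple. The trivial group needs no argument, and otherwise $G$ is infinite. By Theorem \ref{thm:model} and (P2), some $G$-boundary carries a stationary measure with entropy $h$. A stationary lift to $\partial_FG$ has entropy at least $h$, hence exactly $h$. Thus $\mathcal E(\mu)=[h_*,h]=\mathcal R(\mu)$.
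\end{proof}

\end{document}
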